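# Existence and Uniqueness of Maximal Combined Structures of Decomposable Graphical Models

Claude

*Autonomous unpublished manuscript*

## Summary

The main theorem of Kim (n.d.) asserts that the marginal graphs of a decomposable graph $\mathcal G$ have exactly one maximal combined structure containing $\mathcal G$. This cannot be proved as stated, because uniqueness fails for a tree on four nodes. We give a short proof of the part that is true: such a structure exists, is decomposable, and has the minimal separators of the marginal graphs and no others. We then replace the uniqueness assertion by a necessary and sufficient condition, and determine all graphs $\mathcal G$ for which the original statement holds for every collection of marginals. The proofs are self-contained and rest on examining a single added edge.

Keywords: Decomposable graph; Graph separation; Marginal graph; Maximal combined structure; Minimal separator

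## 1 Introduction

Suppose that a decomposable graphical model with graph $\mathcal G$ is known through its marginal graphs on several sets of variables. Kim (n.d.) calls a graph with these marginals a *combined structure*. It is a *maximal combined structure* (MCS) if no edge can be added without changing a marginal. His main result, Theorem 4.3 of that paper, makes two assertions:

**(K1)** Exactly one MCS contains $\mathcal G$.

**(K2)** For each edge-subgraph $\mathcal G'$ of $\mathcal G$, exactly one MCS contains $\mathcal G'$.

His Theorems 4.2 and 3.2 add that an MCS is decomposable and that its separators are those of the marginal graphs. The separator identity is taken up again in Kim (2006). These two papers are the closest earlier work. Massa and Lauritzen (2010) treat the related problem of combining families of distributions.

Both (K1) and (K2) are false. Writing a graph as the list of its cliques, let

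$$\mathcal G=[12][23][24],\qquad V_1=\{1,2,3\},\qquad V_2=\{2,4\}. \tag{1}$$

The marginal graphs are $[12][23]$ and $[24]$. Each of

$$[124][23]\qquad\text{and}\qquad[12][234] \tag{2}$$

has these marginals and contains $\mathcal G$. Each is maximal, since any further edge creates a path from 1 to 3 that avoids 2. The same phenomenon occurs in Kim's Example 3.1, where two MCSs are observed to share a tree as an edge-subgraph. We know of no earlier mention of its conflict with the theorem.

Kim's proof breaks down between its expressions (13) and (14), where distinct decomposable supergraphs of $\mathcal G$ are taken to have distinct collections of separators. The graphs in (2) both have $\{2\}$ as their only minimal separator. They differ in the side of it on which node 4 lies. We will show that an ambiguity of this kind is the only obstruction to (K1).

Several ingredients are borrowed. Lemma 3.1 is a standard property of marginal graphs, also called torsos; see Proposition 2.7 of Marx, O'Sullivan and Razgon (2011). Lemma 3.2 is classical, its first part being due to Dirac (1961). We include the proofs of both. Working with the separators of the marginals is Kim's idea. Seeking a greatest graph by collecting all individually admissible edges is a device used by Mogensen and Hansen (2020) for local independence graphs.

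Section 2 fixes notation, and section 3 expresses combination in terms of separation. Section 4 proves existence and decomposability. Section 5 gives the exact condition for (K1). Section 6 finds the graphs for which (K1) and (K2) always hold, and section 7 discusses the scope of the results.

## 2 Notation and terminology

Graphs are finite, simple and undirected. For graphs on the same nodes, $\mathcal G\subseteq^e\mathcal H$ means that every edge of $\mathcal G$ is an edge of $\mathcal H$. We then call $\mathcal G$ an *edge-subgraph* of $\mathcal H$ and say that $\mathcal H$ *contains* $\mathcal G$. We write $\mathcal H+xy$ for $\mathcal H$ with the edge $xy$ included, and $\mathcal H-S$ for $\mathcal H$ with the nodes of $S$ deleted. The boundary $bd(C)$ consists of the nodes outside $C$ that have a neighbor in $C$. A set is *complete* if its nodes are pairwise adjacent. A graph is *decomposable* if it has no chordless cycle of length at least four.

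A set $S$ *separates* two nodes $u,v\notin S$ in $\mathcal H$ if they lie in different components of $\mathcal H-S$. It is a *minimal $u$–$v$ separator* if, in addition, no proper subset separates them. The collection of these sets, over all pairs $u,v$, is $\sigma(\mathcal H)$. For a connected decomposable graph they are the clique intersections that Kim calls minimal connectors.

The *node-subgraph*, or *marginal graph*, $\mathcal H_A$ has node set $A$. Two of its nodes are adjacent when $\mathcal H$ has a path between them with no inner node in $A$. Adding edges to $\mathcal H$ can only add edges to $\mathcal H_A$.

Throughout, $\mathcal G$ is a connected decomposable graph on $V=V_1\cup\dots\cup V_m$, and

$$\mathcal G_i=\mathcal G_{V_i},\qquad \Sigma=\sigma(\mathcal G_1)\cup\dots\cup\sigma(\mathcal G_m).$$

A graph $\mathcal H$ on $V$ is a *combined structure* if $\mathcal H_{V_i}=\mathcal G_i$ for all $i$. A graph lying between two combined structures is again one, so the MCSs are the combined structures that are maximal under $\subseteq^e$.

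## 3 Graph separation and combined structures

We begin with the two standard facts.

**Lemma 3.1** *If $S\cup\{u,v\}\subseteq A$, then $S$ separates $u$ and $v$ in $\mathcal H_A$ if and only if it does so in $\mathcal H$.*

**Proof:** The nodes of $A$ along a $u$–$v$ path in $\mathcal H-S$ form a path in $\mathcal H_A-S$. Conversely, each edge of a path in $\mathcal H_A-S$ can be replaced by a path of $\mathcal H$ whose inner nodes lie outside $A$, hence outside $S$. □

**Lemma 3.2** *Let $\mathcal H$ be decomposable.*

*(i) A minimal $u$–$v$ separator $S$ is complete, and the components of $u$ and $v$ in $\mathcal H-S$ both have boundary $S$.*

*(ii) If $S$ is complete, every component $C$ of $\mathcal H-S$ has a node adjacent to all of $bd(C)$.*

**Proof:** (i) By minimality, each node of $S$ has a neighbor in both components. If $s,t\in S$ were nonadjacent, shortest $s$–$t$ paths through the two components would form a chordless cycle of length at least four.

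(ii) Choose $c\in C$ with the most neighbors in $S$, and suppose it is not adjacent to some $s\in bd(C)$. Take a shortest path $c=c_0,\dots,c_k,s$ with all $c_j\in C$. Every neighbor $t\in S$ of $c$ is adjacent to $c_k$. Otherwise, with $j$ the last index for which $c_j$ is adjacent to $t$, the cycle $t,c_j,\dots,c_k,s$ would be chordless and of length at least four. So $c_k$ has more neighbors in $S$ than $c$, a contradiction. □

**Definition 3.1** *A* constraint *is a triple $(u,v,S)$ such that $S$ is a minimal $u$–$v$ separator in some $\mathcal G_i$. A graph on $V$* obeys *it if $S$ separates $u$ and $v$ in that graph.*

**Lemma 3.3** *(i) For each constraint $(u,v,S)$, the set $S$ is a minimal $u$–$v$ separator in every combined structure, and it is complete in $\mathcal G$.*

*(ii) A graph containing $\mathcal G$ is a combined structure if and only if it obeys all constraints.*

**Proof:** Apply Lemma 3.1 to $S$ and its subsets to get the first assertion of (i). Since $\mathcal G$ is a combined structure, Lemma 3.2 (i) gives the second.

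Necessity in (ii) follows from (i). Conversely, let $\mathcal H\supseteq^e\mathcal G$ obey all constraints. Then $\mathcal H_{V_i}$ contains $\mathcal G_i$. Two nonadjacent nodes $u,v$ of $\mathcal G_i$ belong to a constraint $(u,v,S)$ with $S\subseteq V_i$, so they remain nonadjacent in $\mathcal H_{V_i}$. □

## 4 Existence and decomposability of maximal combined structures

**Theorem 4.1** *Some MCS contains $\mathcal G$, and hence every edge-subgraph of $\mathcal G$. Every MCS $\mathcal H$ containing $\mathcal G$ is decomposable and satisfies $\sigma(\mathcal H)=\Sigma$.*

**Proof:** For existence, add edges to $\mathcal G$ for as long as this can be done without changing a marginal.

Let $\mathcal H$ be an MCS containing $\mathcal G$, and let $x,y$ be nonadjacent in $\mathcal H$. By Lemma 3.3 (ii), some constraint $(u,v,S)$ is obeyed by $\mathcal H$ but not by $\mathcal H+xy$. Thus $xy$ joins the components of $u$ and $v$ in $\mathcal H-S$, and a subset of $S$ separates $x,y$ in $\mathcal H$ exactly when it separates $u,v$. By Lemma 3.3 (i),

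$$\text{any two nonadjacent nodes of }\mathcal H\text{ have a complete minimal separator belonging to }\Sigma. \tag{3}$$

A complete set meets a chordless cycle of length at least four in at most two consecutive nodes, so it cannot separate two nodes of that cycle. Hence $\mathcal H$ is decomposable.

Lemma 3.3 (i) also gives $\Sigma\subseteq\sigma(\mathcal H)$. If $R\in\sigma(\mathcal H)$, Lemma 3.2 provides two nodes that are separated by $R$ and are both adjacent to all of $R$. Their only minimal separator is $R$, so $R\in\Sigma$ by (3). □

Kim's Theorem 4.2 claims decomposability for every MCS. The restriction to those containing $\mathcal G$ cannot be dropped, however.

**Example 4.1** Let $\mathcal G=[123][234][45][567][678]$, $V_1=\{1,2,3,4\}$ and $V_2=\{5,6,7,8\}$. The marginals are $[123][234]$ and $[567][678]$. The graph

$$[26][36][37][27][16][47][25][38]$$

has the same marginals, so some MCS contains it. That MCS lacks the edge $23$, which would put $58$ in the second marginal. It also lacks $67$, which would put $14$ in the first. It therefore has the chordless cycle $2,6,3,7$.

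## 5 Uniqueness of maximal combined structures

We first identify the edges that can be added to $\mathcal G$ individually.

**Definition 5.1** *A set $T$* splits *the nodes $x$ and $y$ if, for some $i$, we have $T\subseteq V_i$ and $x,y$ lie in different components of $\mathcal G-T$, both of which meet $V_i$. The graph $\mathcal G^+$ on $V$ joins two distinct nodes when no set splits them. For $S\in\Sigma$ and $x,y\notin S$, we write $x\sim_S y$ if no subset of $S$ splits $x$ and $y$.*

**Lemma 5.1** *(i) A set that splits $x$ and $y$ separates them in every combined structure containing $\mathcal G$.*

*(ii) $\mathcal G^+$ is the union of the MCSs containing $\mathcal G$.*

**Proof:** (i) With $T$ and $i$ as in the definition, choose $u,v\in V_i$ in the components of $x,y$ in $\mathcal G-T$. By Lemma 3.1, $T$ separates $u$ and $v$ in $\mathcal G_i$, and so in every combined structure $\mathcal H$. If $\mathcal H$ contains $\mathcal G$, then $x$ remains connected to $u$, and $y$ to $v$, in $\mathcal H-T$.

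(ii) By (i), the union is contained in $\mathcal G^+$. Conversely, let $xy$ be an edge of $\mathcal G^+$. If $\mathcal G+xy$ violated a constraint $(u,v,S)$, then $xy$ would join the components of $u$ and $v$ in $\mathcal G-S$, so $S$ would split $x$ and $y$. Hence $\mathcal G+xy$ is a combined structure, and it extends to an MCS. □

The corrected form of (K1) is as follows.

**Theorem 5.1** *The following are equivalent:*

*(a) Exactly one MCS contains $\mathcal G$.*

*(b) $\mathcal G^+$ is a combined structure.*

*(c) For every $S\in\Sigma$, the relation $\sim_S$ is transitive.*

*When they hold, the MCS in (a) is $\mathcal G^+$.*

**Proof:** Lemma 5.1 (ii) gives the equivalence of (a) and (b), and the last assertion.

Assume (c), and let $(u,v,S)$ be a constraint. The ends of each edge of $\mathcal G^+-S$ are related by $\sim_S$. The nodes $u$ and $v$ are not, since $S$ splits them. By transitivity, $\mathcal G^+-S$ has no $u$–$v$ path. Now (b) follows from Lemma 3.3 (ii).

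Assume (b), and fix $S\in\Sigma$. We obtain (c) by showing that $x\sim_S y$ exactly when $x$ and $y$ are connected in $\mathcal G^+-S$. If they are connected, then $x\sim_S y$ by Lemma 5.1 (i).

Conversely, let $x\sim_S y$, and let $C,D$ be their components in $\mathcal G-S$. We may assume $C\ne D$. Since $S$ is complete in $\mathcal G$, Lemma 3.2 (ii) gives $c\in C$ and $d\in D$ adjacent in $\mathcal G$ to all of $bd(C)$ and $bd(D)$, respectively. It suffices to show that $cd$ is an edge of $\mathcal G^+$.

Suppose instead that $T$ splits $c$ and $d$, with index $i$. Then $T$ contains $bd(C)$ or $bd(D)$, for otherwise $c$ and $d$ would be connected in $\mathcal G-T$ through the complete set $S\setminus T$. Say $B=bd(C)\subseteq T$, so that $B\subseteq S\cap V_i$. In $\mathcal G-B$, the component of $x$ is $C$, and the component of $y$ is a different one, containing $D$. These contain the components of $c$ and $d$ in $\mathcal G-T$, so both meet $V_i$. Thus $B$ splits $x$ and $y$, contrary to $x\sim_S y$. □

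**Example 5.1** In (1) we have $\Sigma=\{S\}$ with $S=\{2\}$. Here $1\sim_S4$ and $4\sim_S3$, while $S$ splits 1 and 3, so (c) fails. If $V_2$ is enlarged to $\{1,2,4\}$, then $\sim_S$ becomes an equivalence relation with classes $\{1\}$ and $\{3,4\}$. The only MCS containing $\mathcal G$ is then $[12][234]$.

**Corollary 5.1** *Suppose that, for each $S\in\Sigma$ and any two components of $\mathcal G-S$, some $V_i$ contains $S$ and meets both components. Then (K1) holds. In particular, it holds if $\mathcal G-S$ has exactly two components for each $S\in\Sigma$.*

**Proof:** Under the hypothesis, $x\sim_S y$ means that $x$ and $y$ lie in the same component of $\mathcal G-S$, which is a transitive relation. When there are only two components, any $i$ with $S\in\sigma(\mathcal G_i)$ satisfies the hypothesis, by Lemma 3.1. □

## 6 Graphs for which uniqueness holds for all collections of marginals

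We now fix $\mathcal G$ and let the cover $V_1,\dots,V_m$ of $V$ vary. The counterexample (1) extends as follows.

**Lemma 6.1** *Let $S\in\sigma(\mathcal G)$ and $\mathcal G'\subseteq^e\mathcal G$. If $\mathcal G'-S$ has at least three components, then for some cover at least two MCSs contain $\mathcal G'$.*

**Proof:** Let $S$ be a minimal $a$–$b$ separator in $\mathcal G$. It is nonempty because $\mathcal G$ is connected. Take $V_1=S\cup\{a,b\}$, and let the other $V_i$ be the pairs of adjacent nodes of $\mathcal G$. By Lemma 3.2 (i), $\mathcal G_1$ has all edges except $ab$. The other marginals are single edges.

For any partition of $V\setminus S$ into sets $P\ni a$ and $Q\ni b$, the graph with the two cliques $P\cup S$ and $Q\cup S$ has these marginals. It is an MCS, since any further edge violates the constraint $(a,b,S)$. It contains $\mathcal G'$ whenever $P$ is a union of components of $\mathcal G'-S$. The nodes $a$ and $b$ lie in different such components, and a third component can be assigned to either $P$ or $Q$. □

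In (K2) we follow Kim's convention that graphs, including $\mathcal G'$, are connected.

**Theorem 6.1** *(i) (K1) holds for every cover if and only if $\mathcal G-S$ has exactly two components for every $S\in\sigma(\mathcal G)$.*

*(ii) (K2) holds for every cover if and only if $\mathcal G$ is a path or has at most one pair of nonadjacent nodes.*

**Proof:** Lemma 3.3 (i) gives $\Sigma\subseteq\sigma(\mathcal G)$, so sufficiency in (i) follows from Corollary 5.1. Necessity is Lemma 6.1 with $\mathcal G'=\mathcal G$. Part (ii) is proved in the Appendix. □

## 7 Discussion and Concluding Remarks

The marginals determine the minimal separators of every MCS containing $\mathcal G$. Uniqueness also requires that the grouping of the nodes around each separator be determined, and this is condition (c) of Theorem 5.1. The equivalent condition (b) can be tested in polynomial time, because $xy$ is an edge of $\mathcal G^+$ exactly when $\mathcal G+xy$ has the same marginals as $\mathcal G$. For (K2) we have characterized validity over all covers, but we give no comparable test for a single cover.

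Two other readings of the definitions deserve mention. First, maximality might be taken among decomposable combined structures only. By Theorem 4.1 this yields the same maximal structures containing $\mathcal G$, so the counterexample (1) stands.

Second, a node-subgraph might be read as an induced subgraph. Then (K1) and (K2) are immediate: the only MCS is obtained from $\mathcal G$ by joining every pair of nodes that lies in no $V_i$. This is not Kim's meaning, since his expression (5) lists $[12][13]$ as a combined structure of $[12]$ and $[23]$. It also loses decomposability, since for $[12][23]$ and $[24][25]$ the resulting graph has the chordless cycle $1,4,3,5$. Thus neither reading yields a unique decomposable MCS in general.

## Appendix: Proof of Theorem 6.1 (ii)

*Sufficiency.* A path is its own only connected edge-subgraph, and each of its minimal separators leaves two components. So part (i) applies.

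Now let $\mathcal G$ have at most one nonadjacent pair. If some $V_i$ equals $V$, then $\mathcal G$ is the only combined structure. Otherwise every $\mathcal G_i$ is complete, because a nonadjacent pair inside $V_i$ has a common neighbor outside $V_i$. The complete graph is then the only MCS.

*Necessity.* Assume (K2) for every cover, and let $S\in\sigma(\mathcal G)$. Every component of $\mathcal G-S$ meets $bd(S)$, so $\mathcal G-S$ has a spanning forest with exactly one node of $bd(S)$ in each tree. Add to this forest all edges of $\mathcal G$ with an end in $S$. Since $S$ is complete, the result is a connected edge-subgraph $\mathcal G'$, and $\mathcal G'-S$ has $|bd(S)|$ components.

By Lemma 6.1, $|bd(S)|\le2$. Hence $\mathcal G-S$ has two components $A$ and $B$, and $bd(S)=\{a,b\}$ with $a\in A$ and $b\in B$. By Lemma 3.2 (i), both $a$ and $b$ are adjacent to all of $S$.

Applied to one-node separators, this shows that every cut node of $\mathcal G$ has degree two. Moreover, for any $S$ as above, either $A=\{a\}$ or $a$ is a cut node, since every path from $A$ to $S$ passes through $a$. The same holds for $b$.

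Suppose some $S\in\sigma(\mathcal G)$ has at least two nodes. If $A\ne\{a\}$, then $a$ would be a cut node of degree at least three. So $A=\{a\}$, and likewise $B=\{b\}$. Then $a,b$ is the only nonadjacent pair.

Otherwise all minimal separators are single nodes. Unless $\mathcal G$ is complete, it has a cut node. Every cut node has degree two, and each of its neighbors is a cut node or has degree one. By connectedness, all degrees are at most two. A connected graph with this property and a cut node is a path. □

## References

Dirac, G. A. (1961), On rigid circuit graphs, *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, **25**, 71-76.

Kim, S.-H. (n.d.), Towards a statistical foundation in combining structures of decomposable graphical models, manuscript, Korea Advanced Institute of Science and Technology.

Kim, S.-H. (2006), Properties of Markovian subgraphs of a decomposable graph. In *MICAI 2006: Advances in Artificial Intelligence* (pp. 15-26). Berlin: Springer.

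Marx, D., O'Sullivan, B., and Razgon, I. (2011), Finding small separators in linear time via treewidth reduction, arXiv:1110.4765.

Massa, M. S. and Lauritzen, S. L. (2010), Combining statistical models, *Contemporary Mathematics*, **516**, 239-259.

Mogensen, S. W. and Hansen, N. R. (2020), Markov equivalence of marginalized local independence graphs, *The Annals of Statistics*, **48**, 1, 539-559.
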